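# Bounded-width assume-guarantee reasoning on a strongly connected wiring diagram is complete or undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assume-guarantee proof is useful when each of its obligations concerns a small part of the system. We say that a proof has *width* $k$ if each obligation mentions at most $k$ wires, and we allow contracts to have memory. Fix a strongly connected wiring diagram and a number $k\ge3$ such that no box has more than $k$ ports. For networks of finite nondeterministic Moore machines we prove a dichotomy, for both safety contracts and additive Lyapunov certificates. If the graph joining wires that share a box has treewidth less than $k$, then every correct network has a certificate of width $k$. Otherwise it is undecidable whether a network has such a certificate, even when it is known to be correct, and the size of the smallest certificate has no computable bound.

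The undecidability extends to exponentially stable networks of Lipschitz semialgebraic ODEs with bounded disturbances, certified using finite-dimensional monitors. There the negative instances remain uncertifiable under perturbations of a fixed size.

## 1. Introduction

Assume-guarantee reasoning [19] verifies a network by giving each component a contract with its environment. One checks each component against its contract, and then checks that the contracts fit together. Two questions determine the reach of the method: does a correct network always have suitable contracts, and can we decide whether they exist?

Capucci and Myers [4] put safety contracts for Moore machines and Lyapunov functions for ODEs into one algebra. In their composition rule the wiring diagram carries a certificate of its own, separately from the components. For a closed network, the quantitative rule has the shape

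$$
\frac{\mathrm d\varphi_i+\lambda\varphi_i\le\alpha_i\ \text{ for every box } i
\qquad\qquad \sum_i\alpha_i\le 0}
{\sum_i\varphi_i\ \text{ is a Lyapunov function of the network}}
\tag{COMP}
$$

where $\varphi_i$ depends on the state of box $i$ and $\alpha_i$ on its ports. Their contracts are memoryless. They propose to extend the theory by coupling machines with automata, and to implement it for model checking.

Their formulation isolates the premise on the wiring diagram, which ranges over all wires at once. Once contracts have memory, this premise can contain the whole verification problem, since a contract may simply describe its component. We therefore require that it, too, be checked at most $k$ wires at a time. In (COMP) this means writing $-\sum_i\alpha_i$ as a sum of nonnegative terms, each depending on at most $k$ wires.

We determine what this calculus can do on every strongly connected diagram, for every $k\ge3$ that accommodates the ports of each box. For finite nondeterministic machines there are only two possibilities (Theorem 3.1). If the wires have a tree decomposition with bags of size at most $k$, the calculus is complete. In every other case, *existence of a proof is undecidable*, although correctness of the network is decidable by inspecting its finite state space. The second case already occurs for four machines in a ring, each watching its two neighbours, with $k=3$. On this ring, a network can have a memoryless Lyapunov certificate of width four and need more than any computable amount of memory at width three (Corollary 3.4). Theorem 4.2 proves the undecidability for ODEs.

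The idea is as follows. Delete edges between wires until one more deletion would make the treewidth less than $k$, and cut that last edge. Local reasoning can carry information exactly from one side of the cut, through the remaining graph, to the other side. It can also cross the cut. However, it cannot remember its starting value during the whole trip. We arrange that each trip replaces a column of Wang tiles by a neighbouring column. The network is correct because no column is its own neighbour. A local proof must instead show that the trips cannot go on forever.

**Related work.** Completeness of circular rules is studied by Namjoshi and Trefler [18] and Maier [16], and automatic generation of assumptions by Cobleigh, Giannakopoulou and Păsăreanu [6]. Our safety certificates use an ordered circular induction in the style of McMillan [17]. Our Lyapunov certificates are dissipativity certificates [23] with dynamic supply rates [14]. Jokić and Nakić [12] study the existence of supply rates for acyclic linear networks. Distributed synthesis has its own decidability classification of architectures [10, 20], but there the unknowns are the components.

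For finite constraint problems, treewidth is known to be the threshold for exactness of local consistency [1, 8] and of Sherali–Adams relaxations [5]. The positive half of our dichotomy adapts this theory. The negative half starts from the parity systems of Tseitin [22] and Cai, Fürer and Immerman [7], analysed by a pursuit game as in [1]. The use of tilings to obstruct convergence to a spreading state goes back to Kari [13]. The new ingredient is the twist along a critical edge, which gives undecidability on every fixed diagram above the threshold.

## 2. Certified networks of bounded width

### 2.1 A review of networks of Moore machines

**Definition 2.1.** A *wiring diagram* $D$ consists of a set $I$ of $n\ge2$ boxes and a finite set $W$ of wires. Each wire has a source box and a nonempty set of other boxes as targets. We write $\mathrm{In}_i$ and $\mathrm{Out}_i$ for the wires entering and leaving $i$, and $P_i=\mathrm{In}_i\sqcup\mathrm{Out}_i$ for its *ports*. The diagram is *strongly connected* if there is a directed path from every box to every other.

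A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique then lies in a bag. The *treewidth* is the least possible size of the largest bag, minus one.

**Definition 2.2.** The *port graph* $G(D)$ has vertex set $W$, two wires being adjacent when they are ports of a common box. The *width* $\operatorname{wd}(D)$ is its treewidth plus one.

**Convention 2.3.** Unless stated otherwise, $D$ is strongly connected, $k\ge3$, and $|P_i|\le k$ for all $i$. A *scope* is a set of at most $k$ wires. Given sets $X_w$, we write $X_H=\prod_{w\in H}X_w$. The distance to the empty set is taken to be $1$.

**Example 2.4.** The *four-ring* has boxes $i\in\mathbb Z/4$, each with one output, read by $i-1$ and $i+1$. Its port graph is $K_4$, so its width is $4$. For $k=3$, the maximal scopes are exactly the port sets of the boxes.

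A *finite network* over $D$ has a finite alphabet $\Sigma_w$ for each wire. In each box it has a Moore machine with a finite state set $S_i$, a view $v_i:S_i\to\Sigma_{\mathrm{Out}_i}$, and an update $u_i$ sending each pair in $S_i\times\Sigma_{\mathrm{In}_i}$ to a nonempty subset of $S_i$. The nondeterminism may be regarded as a private external input. A *run* of the machine is a sequence of states $s(t)$ with a *trace* $y(t)\in\Sigma_{P_i}$ such that

$$y(t)|_{\mathrm{Out}_i}=v_i(s(t)),\qquad s(t+1)\in u_i\big(s(t),y(t)|_{\mathrm{In}_i}\big).$$

A run of the network is a family of runs whose traces agree on shared wires.

We consider two kinds of specification. If each machine has designated initial states and safe states, the network is **safe** when its runs from initial states visit only safe states. A network is *pointed* if its alphabets and state sets have elements $0$ with $v_i(0)=0$ and $u_i(0,0)=\{0\}$. It is then **stable** when every infinite run, from any state, reaches $0$.

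### 2.2 Certificates with memory

A *contract* is a scope $H$ with a set $R$ of nonempty finite words over $\Sigma_H$. A word on a larger set of wires satisfies the contract if its restriction lies in $R$. All prefixes below are nonempty.

**Definition 2.5.** A **safety certificate of width $k$** is a finite list of contracts $(H_j,R_j)$, with scopes $K_j\supseteq H_j$, subject to two conditions.

1. A word $y$ over $\Sigma_{K_j}$ satisfies $R_j$ whenever all of the following hold:
   - for each $P_i\subseteq K_j$, its restriction to $P_i$ is the trace of an initial run;
   - it satisfies each $R_l$ with $l<j$ and $H_l\subseteq K_j$;
   - its proper prefixes satisfy each $R_l$ with $H_l\subseteq K_j$.
2. An initial run of machine $i$ ends in a safe state whenever every prefix of its trace satisfies each $R_l$ with $H_l\subseteq P_i$.

The certificate is *non-circular* if the hypothesis on proper prefixes is not needed. It is *finite-state* if the $R_j$ are given by deterministic finite automata. Its *size* is then their total number of states.

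Induction on the length of a run, and then on $j$, shows that a certified network is safe.

For real functions on a product $X_W$, write $f\le_k g$ if $g-f$ is a sum of nonnegative functions, each depending on a single scope. A *monitor* on a wire $w$ is a deterministic finite automaton reading $\Sigma_w$, with a state $0$ fixed by the letter $0$. The *monitored value* of $w$ is its current letter together with the monitor state. The *coupled machine* of box $i$ consists of its Moore machine and the monitors on its ports.

**Definition 2.6.** A **Lyapunov certificate of width $k$** for a pointed network consists of monitors, a number $\lambda\in(0,1)$, and two functions for each box. The function $\varphi_i\ge0$ is defined on coupled states and vanishes exactly at $0$. The real function $\alpha_i$ is defined on the monitored values of $P_i$. We require

$$\varphi_i(x')-\lambda\varphi_i(x)\le\alpha_i\quad\text{on every transition }x\to x'\text{ of the coupled machine},\tag{2.1}$$

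$$\textstyle\sum_i\alpha_i\le_k0.\tag{2.2}$$

Its *size* is the total number of monitor states. It is *memoryless* if each monitor has one state.

Along a run of the network, $\sum_i\varphi_i$ contracts by the factor $\lambda$. A certified network is therefore stable.

**Remark 2.7.** The Boolean certificates of [4] give instances of Definition 2.5 with $k\ge|W|$: list the guarantees and then the assumptions, each as a condition on the last letter. In Definition 2.6, $\alpha_i$ may be negative, so it records both an assumption and a guarantee. A guarantee $\gamma_i\le\varphi_i$ with linear slack $\kappa$, in the terminology of [4], is absorbed by passing to $\alpha_i-\kappa\gamma_i$, at a cost of $\kappa$ in the decay rate.

## 3. The dichotomy for finite Moore machines

**Theorem 3.1.** *Fix a strongly connected diagram $D$ and $k\ge3$ such that every box has at most $k$ ports.*

1. *If $\operatorname{wd}(D)\le k$, every safe finite network over $D$ has a finite-state safety certificate of width $k$. Every stable finite network has a Lyapunov certificate of width $k$.*
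2. *If $\operatorname{wd}(D)>k$, it is undecidable whether a safe finite network over $D$ has a safety certificate of width $k$, whether or not the certificate is required to be finite-state. It is also undecidable whether a stable finite network has a Lyapunov certificate of width $k$. In neither case does a computable function of the network bound the size of the smallest certificate, when one of finite size exists.*

We reduce from tiling. A *tile set* is a finite set $\Theta$ with a horizontal matching relation $\to$ and a vertical one $\uparrow$. By compactness, $\Theta$ fails to tile the plane exactly when it fails to tile some square.

**Theorem 3.2** (Gurevich and Koryakov [11]; see also [2]). *No decidable class of tile sets contains all those that do not tile the plane and none of those that have a doubly periodic tiling.*

We may assume that $\to$ is nonempty. We may also assume that it is irreflexive: replace $\Theta$ by $\Theta\times\mathbb Z/2$, with the second coordinate alternating horizontally and constant vertically.

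**Theorem 3.3.** *Under Convention 2.3, suppose $\operatorname{wd}(D)>k$. From such a tile set one can compute a safe network $\mathsf S(\Theta)$ and a stable network $\mathsf L(\Theta)$ over $D$ with the following properties.*

1. *$\mathsf L(\Theta)$ has a memoryless Lyapunov certificate of width $\operatorname{wd}(D)$.*
2. *If $\Theta$ does not tile the plane, then $\mathsf S(\Theta)$ has a non-circular finite-state safety certificate of width $k$, and $\mathsf L(\Theta)$ has a Lyapunov certificate of width $k$.*
3. *If $\Theta$ has a doubly periodic tiling, neither network has a certificate of width $k$.*

**Corollary 3.4.** *For every computable function $f$, there is a network $\mathsf N$ over the four-ring with a memoryless Lyapunov certificate of width $4$ and a Lyapunov certificate of width $3$, such that every Lyapunov certificate of width $3$ has size greater than $f(\mathsf N)$.*

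The networks are constructed in Appendix A, and the remaining proofs are in Appendix B. They use one tool for building certificates and one for excluding them. The first is local consistency.

**Definition 3.5.** Given sets $X_w$ and relations $B_i\subseteq X_{P_i}$, define for each scope $H$

$$
\begin{aligned}
C^0_H&=\{x\in X_H: x|_{P_i}\in B_i\text{ whenever }P_i\subseteq H\},\\
C^{m+1}_H&=\{x\in C^m_H:\text{for every scope }H'\text{, some }x'\in C^m_{H'}\text{ agrees with }x\text{ on }H\cap H'\}.
\end{aligned}
$$

An element of $C^m_H$ *survives $m$ rounds*. Passing from $x$ to such an $x'$ is a *move* to $H'$, and costs one round. By induction on $m$, restricting to a smaller scope costs nothing.

**Lemma 3.6.** *Suppose a graph on $W'\subseteq W$ has a tree decomposition with $c$ bags, all of them scopes. A tuple on a subset of a bag that survives $m+c$ rounds extends to a tuple on $W'$ whose restriction to every bag survives $m$ rounds.*

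**Lemma 3.7.** *Let the $X_w$ be compact metric spaces and the $B_i$ closed. Let $g\ge0$ be continuous on $X_H$ and vanish near $C^m_H$. Then $g\le_k\sum_i g_i$ for some Lipschitz functions $g_i\ge0$ on $X_{P_i}$ vanishing near $B_i$.*

**Lemma 3.8.** *Consider a finite network.*

1. *For each $\ell$, take $X_w=\Sigma_w^\ell$ and let $B_i$ consist of the traces of initial runs. Suppose there is an $m$, independent of $\ell$, such that no trace of an initial run ending in an unsafe state survives $m$ rounds. Then there is a non-circular finite-state safety certificate of width $k$.*
2. *Suppose the network is stable. Take $X_w=\Sigma_w^{T+1}$ and let $B_i$ consist of the traces of all runs. Suppose that, for some $T$ and $m$, every word on a single wire that survives $m$ rounds ends in $0$. Then there is a Lyapunov certificate of width $k$.*

The second tool is a behaviour that looks possible from every scope.

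**Definition 3.9.** A *phantom* is a family of finitely supported probability distributions $\mu_H$ on $\Sigma_H^{\mathbb N}$, one for each scope, compatible under restriction. Each $\mu_{P_i}$ must be supported on traces of runs of machine $i$. For safety, these must be initial runs.

**Lemma 3.10.** *Let $\mu$ be a phantom.*

1. *If some $\mu_{P_i}$ charges the trace of an initial run that visits an unsafe state, there is no safety certificate of width $k$.*
2. *If on some wire $\mu$ charges only words without the letter $0$, there is no Lyapunov certificate of width $k$.*

Theorem 3.3(3) is proved by constructing phantoms. Undecidability therefore also holds for any stronger proof system for which Lemma 3.10 remains true.

## 4. Undecidability for networks of open ODEs

In a *network of ODEs*, the state of each box and the value of each wire range over compact convex neighbourhoods of $0$ in Euclidean spaces. Box $i$ has a Lipschitz view preserving $0$ and Lipschitz dynamics

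$$\dot s_i=f_i(s_i,y_{\mathrm{In}_i},d_i),\qquad f_i(0,0,d_i)=0.$$

The disturbance $d_i$ ranges over a compact set and takes the place of nondeterminism. We require the state space to be forward invariant under all measurable inputs and disturbances. A *monitor* is a Lipschitz ODE driven by one wire, on a compact forward invariant neighbourhood of $0$, at rest when its state and input are $0$.

**Definition 4.1.** A **Lyapunov certificate of width $k$** consists of monitors, a rate $\lambda>0$, functions $\varphi_i\ge0$ of class $C^1$ on the coupled states that vanish exactly at $0$, and continuous functions $\alpha_i$ of the monitored values of $P_i$. We require

$$\mathrm d\varphi_i+\lambda\varphi_i\le\alpha_i\quad\text{for all states, inputs and disturbances},\qquad\textstyle\sum_i\alpha_i\le_k0,$$

where $\mathrm d$ denotes the derivative along the coupled dynamics.

**Theorem 4.2.** *Under Convention 2.3, suppose $\operatorname{wd}(D)>k$. From a tile set one can compute a network of ODEs over $D$, with semialgebraic vector fields, that has the following properties.*

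1. *It is exponentially stable, uniformly in the initial state and the disturbances.*
2. *If $\Theta$ does not tile the plane, it has a Lyapunov certificate of width $k$ with smooth $\varphi_i$.*
3. *If $\Theta$ has a doubly periodic tiling, it has no Lyapunov certificate of width $k$. This remains true after adding to each $f_i$ any continuous function of its state and inputs with norm at most $1$.*

*Consequently, no algorithm distinguishes the networks in case 2 from those in case 3.*

The proof, in Appendix C, runs the network $\mathsf L(\Theta)$ in continuous time. Each wire has its own clock, and a box shuts down when its ports fall out of step.

## 5. Conclusion and Future Work

For finite nondeterministic machines on a fixed diagram satisfying Convention 2.3, three properties of width-$k$ reasoning coincide: it is complete, existence of certificates is decidable, and certificate size is computably bounded. All three hold exactly when $\operatorname{wd}(D)\le k$. On any wider diagram, a tool that searches for certificates must either miss some that exist or sometimes fail to terminate.

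We have not classified diagrams that are not strongly connected, or deterministic machines without private inputs. For ODEs we have proved only the negative half of the dichotomy, and the proof uses the disturbances. It would also be useful to know which classes of components admit computable bounds on the memory of their contracts.

## Appendix A. Construction of the networks $\mathsf L(\Theta)$ and $\mathsf S(\Theta)$

This appendix proves Theorem 3.3, using Lemmas 3.6, 3.8 and 3.10.

### A.1 A twisted parity system

Choose a minimal subgraph $G_0=(V_0,E_0)$ of $G(D)$ with treewidth at least $k$. The treewidth of a graph is the largest treewidth of its blocks (see [9] for background), so $G_0$ is 2-connected. Fix an edge $e=\{a,b\}$. Then $G_0-e$ is connected, and by minimality it has a tree decomposition whose bags are scopes.

**Construction A.1.** Regard $\Theta$ as the basis of $F=\mathbb F_2^\Theta$. A *live letter* on $w\in V_0$ is a family $x=(x^f)$ of elements of $F$, indexed by the edges $f\in E_0$ at $w$, subject to the following condition.

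- If $w\ne a$, then $\sum_fx^f=0$.
- If $w=a$, then $p(x):=x^e$ and $q(x):=\sum_{f\ne e}x^f$ are tiles with $p(x)\to q(x)$.

Wires outside $V_0$ have a single live letter. Write $L_w$ for the set of live letters on $w$. Letters on the two ends of $f$ *agree* if their $f$-components are equal. A tuple of live letters on $H$ is *coherent* if it agrees along every edge of $G_0$ inside $H$.

**Lemma A.2.** *If live letters $(x_w)_{w\in V_0}$ agree along every edge except possibly $e$, then $x_b^e=q(x_a)$. In particular, no tuple on $V_0$ is coherent.*

*Proof.* Add the conditions at all $w\ne a$. Edges not incident to $a$ cancel, leaving $x_b^e+q(x_a)=0$. Agreement along $e$ would give $p(x_a)=q(x_a)$, but $\to$ is irreflexive. ∎

**Lemma A.3.** *Suppose $\Theta$ has a doubly periodic tiling, of vertical period $\nu$. Then there are distributions $\mu_H$, one for each scope and compatible under restriction, on $\nu$-periodic sequences of coherent tuples on $H$. On the wire $a$, these sequences satisfy $p(x(t))\uparrow p(x(t+1))$ for all $t$.*

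*Proof.* The tiling gives a closed walk in the finite directed graph of vertically matching $\nu$-periodic columns, with edges given by horizontal matching. Choose a simple cycle in this graph, with vertex set $\mathcal C$ and cyclic permutation $\pi$.

Consider families $\zeta=(\zeta^f)_{f\in E_0}$ of $\nu$-periodic sequences in $F$, and define $p(\zeta)$ and $q(\zeta)$ from the edges at $a$ as before. Call $\zeta$ *balanced at* $w\ne a$ if $\sum_{f\ni w}\zeta^f=0$. Call it *balanced at* $a$ if $p(\zeta)\in\mathcal C$ and $q(\zeta)=\pi p(\zeta)$. For $v\in V_0$, put

$$Z_v=\{\zeta: p(\zeta)\in\mathcal C\text{ and }\zeta\text{ is balanced at every }w\ne v\}.$$

The set $Z_a$ is nonempty: put one column of $\mathcal C$ on every edge of a cycle through $e$, and zero elsewhere.

We claim that for each edge $f=\{v,v'\}$, forgetting the coordinate $f$ is injective on $Z_v$ and on $Z_{v'}$, with the same image. Fix a family on $E_0\setminus\{f\}$ balanced at all vertices outside $f$. If $a\notin f$, it has exactly one extension balanced at $v$ and exactly one balanced at $v'$, as required. Now let $v=a$. The unique extension balanced at $v'$ has $p=q$, by the computation in Lemma A.2. It lies in $Z_a$ exactly when this common value is in $\mathcal C$. There are two cases.

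- If $f\ne e$, then $p$ is already fixed. An extension balanced at $a$ exists exactly when $p\in\mathcal C$, and is determined by $q=\pi p$.
- If $f=e$, then $q$ is already fixed. An extension balanced at $a$ exists exactly when $q\in\mathcal C$, and is determined by $p=\pi^{-1}q$.

This proves the claim. Thus all $Z_v$ are nonempty, and the uniform distributions on $Z_v$ and $Z_{v'}$ have the same marginal away from $f$.

By the theorem of Seymour and Thomas [21], a graph of treewidth at least $k$ has a *haven*. This assigns to each set $X$ of at most $k$ vertices a component $\beta(X)$ of $G_0-X$, with $\beta(Y)\subseteq\beta(X)$ whenever $X\subseteq Y$. Given a scope $H$, choose $v\in\beta(H\cap V_0)$ and draw $\zeta$ uniformly from $Z_v$. Give each $w\in H$ the word $(\zeta^f)_{f\ni w}$, and let $\mu_H$ be the resulting law. Since $v\notin H$, the letters are live, and the stated conditions hold.

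Any two choices of $v$ are joined by a path with no edge incident to $H$. By the claim they give the same law. If $H\subseteq H'$, one choice of $v$ serves both scopes, so the laws are compatible. ∎

We next describe how local consistency travels around $G_0$. In the setting of Definition 3.5, let $x$ be a value on $a$ surviving many rounds. Lemma 3.6, applied to $G_0-e$, extends $x$ to a tuple $z$ on $V_0$. A move from $z_b$ to the scope $\{a,b\}$ then gives a new value $x'$ on $a$. We call this a **lap** from $x$ to $x'$. Its *pairs* are $(x',z_b)$ and the restrictions of $z$ to the edges of $G_0-e$. The number of rounds a lap costs depends only on $D$ and $k$.

Suppose the values are words, and that at time $t$ all pairs of the lap carry live letters that agree. Then Lemma A.2 gives

$$p(x(t))\to q(x(t))=p(x'(t)).\tag{A.1}$$

### A.2 The stable network

Let $\Sigma_w=\{0\}\sqcup L_w$ and $S_i=\{0\}\sqcup L_{\mathrm{Out}_i}$. Each machine displays its state on its outputs, and may always pass to $0$. If its ports are all live and coherent, it may also pass to any live state. For the source of $a$, the old and new letters on $a$ must then satisfy $p(x)\uparrow p(x')$. This defines $\mathsf L(\Theta)$.

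*Proof of Theorem 3.3 for $\mathsf L(\Theta)$.*

(1) Take $\lambda=1-1/n$ and $\varphi_i(s)=\mathbf 1[s\ne0]$. Put

$$\alpha_i=\begin{cases}\mathbf 1[\text{the ports of }i\text{ are live and coherent}]-\lambda&\text{if all outputs of }i\text{ are live},\\ 0&\text{if all outputs of }i\text{ are }0,\\ -n&\text{otherwise.}\end{cases}$$

Then (2.1) holds. If some box is in the third case, $\sum_i\alpha_i\le0$. Otherwise, suppose $j\ge1$ boxes have live outputs. At most $j-1$ of them have live coherent ports, by Lemma A.2 if $j=n$ and by strong connectivity if $j<n$. Hence $\sum_i\alpha_i\le j-1-\lambda j\le0$. For $j=0$ the sum is zero.

Distribute the functions $-\alpha_i$ among the bags of an optimal tree decomposition of $G(D)$. At a leaf, subtract from its function the minimum over the wires absent from the parent bag, and add that minimum to the parent's function. Continuing to the root leaves a nonnegative function on every bag. This is a certificate of width $\operatorname{wd}(D)$, so the network is stable.

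(2) Suppose the $N\times N$ square cannot be tiled. Work in the setting of Lemma 3.8(2). The *lifetime* $\ell(x)$ of a word is the first time it equals $0$, or $T+1$ if there is no such time. A word surviving one round is an output of its source, so it is zero from time $\ell(x)$ on.

If $w$ is an input and $w'$ an output of one box, its traces satisfy $\ell(x_{w'})\le\ell(x_w)+1$. For arbitrary distinct wires $w,w'$, choose a chain $w=w_0,\dots,w_r=w'$ of such input-output pairs, with distinct wires and $r\le n$. Starting from a pair on $\{w,w'\}$, move through the scopes $\{w_j,w_{j+1},w'\}$. These moves keep the word on $w'$ fixed, and this is where we use $k\ge3$. We obtain

$$|\ell(x_w)-\ell(x_{w'})|\le n\quad\text{in every tuple surviving }n+1\text{ rounds}.\tag{A.2}$$

Consider a pair on an edge $\{w,w'\}\subseteq P_i$ of $G_0$ that survives $n+2$ rounds. A move to $P_i$ extends it to a trace whose outputs have lifetime at least $\ell(x_w)-n$. Live outputs at time $t+1$ require live coherent ports at time $t$. So the pair agrees at all times $t<\ell(x_w)-n-1$.

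Put $c=n|W|+n+1$ and $T=N+n+Nc$. Given enough rounds, a lap from $x$ reduces the lifetime by at most $c$, and (A.1) holds for $t<\ell(x)-c$. Suppose a word with nonzero last letter survives sufficiently many rounds. By (A.2), one move gives a word on $a$ with lifetime at least $T+1-n$. Successive laps give $N$ words on $a$ whose $p$-components match horizontally at times $0,\dots,N-1$. They also match vertically, being outputs of the source of $a$. This tiles the square, a contradiction. Lemma 3.8(2) now gives the certificate.

(3) The family of Lemma A.3 is a phantom in which $0$ never occurs. Apply Lemma 3.10(2). ∎

### A.3 The safe network

Let $\Sigma_w=L_w\times\{0,1\}^I$. Each box chooses the live letters on its outputs freely at every time, including time $0$. At time $t$ it also issues a *verdict*. It may always issue $0$. It may issue $1$ if $t\ge2$ and its ports were coherent at all times before $t$. The source of $a$ must in addition have output letters on $a$ with

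$$p(x(0))\uparrow\cdots\uparrow p(x(t-1))=p(x(0)).\tag{A.3}$$

The bits relay the verdicts. Let $d(j,i)\le n-1$ be the directed distance from box $j$ to box $i$. All outputs of $i$ carry the same bits, and bit $i$ is its current verdict. For $j\ne i$, bit $j$ starts at $0$. It then copies, with delay one, bit $j$ of a fixed input whose source is at distance $d(j,i)-1$ from $j$.

For a word on an output of $i$, call its bit $j$ at time $t+d(j,i)$ its *report of $(j,t)$*. The word *announces* $t$ if its reports of $(j,t)$ equal $1$ for all $j$. The source of $a$ is unsafe at time $t+n$ when its outputs announce $t$, and all other states are safe. These rules need only finite memory, and define $\mathsf S(\Theta)$.

*Proof of Theorem 3.3 for $\mathsf S(\Theta)$.* In an initial run of the network, every report equals the corresponding verdict. By Lemma A.2, some box is incoherent at time $0$ and never issues $1$. So the network is safe.

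(2) Suppose the $N\times N$ square cannot be tiled. In the setting of Lemma 3.8(1), consider words of length $t+n+1$. We claim that in a tuple surviving $n+2$ rounds, any two wires $w,w'$ give the same report of $(j,t)$.

Move to $\{w,w',o\}$, where $o$ is an output of $j$. Keeping the word on $o$ fixed, follow the relay of bit $j$ backwards from $w$, using scopes made of $o$ and two consecutive wires. Each consecutive pair extends to a trace of a box, so its two reports are equal. The relay ends at an output of $j$. This word and the word on $o$ extend to a trace of $j$, so they carry the same bits. Hence $w$ and $o$ give the same report. The same holds for $w'$ and $o$, proving the claim.

Suppose now that the trace of a run ending in an unsafe state survives sufficiently many rounds. Its word on $a$ announces $t$. By the claim, so does every word in $N$ successive laps. Each pair in these laps extends to a trace of a box whose outputs announce $t$. That box issued verdict $1$ at time $t$, so the pair agrees at all earlier times. Likewise, each word on $a$ satisfies (A.3).

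By (A.1) we obtain $N$ adjacent columns, each extending periodically with period $t-1\ge1$. They tile the square, a contradiction. The number of rounds used does not depend on $t$, so Lemma 3.8(1) applies.

(3) Take the family of Lemma A.3, and add deterministic bits: on the outputs of $i$, bit $j$ equals $1$ exactly at time $\nu+1+d(j,i)$. The resulting traces belong to initial runs in which each box issues $1$ exactly at time $\nu+1$. This is a phantom in which the source of $a$ becomes unsafe. Apply Lemma 3.10(1). ∎

## Appendix B. Proofs of Section 3

*Proof of Lemma 3.6.* Move to a bag containing the given scope, and root the tree there. Then move from each bag to its children. The resulting tuples agree on all overlaps, because the bags containing any wire form a subtree. ∎

*Proof of Lemma 3.7.* All $C^m_H$ are compact. Let $Y_j\subseteq X_{H_j}$ be finitely many closed sets, with $H_j\subseteq H$, and suppose that $g$ vanishes near the intersection of their preimages in $X_H$. On the support of $g$, the function $\max_j\operatorname{dist}(x|_{H_j},Y_j)$ is bounded below by some $2\varepsilon>0$. Hence, for large $M$,

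$$g(x)\le M\sum_j\big(\operatorname{dist}(x|_{H_j},Y_j)-\varepsilon\big)_+ .$$

This inequality involves only the scope $H$, so it holds for $\le_k$. For $m=0$, take the $Y_j$ to be the $B_i$ with $P_i\subseteq H$. For $m>0$, take them to be the projections of the sets $C^{m-1}_{H'}$ to $H\cap H'$. The corresponding summand, regarded as a function on $X_{H'}$, vanishes near $C^{m-1}_{H'}$. Conclude by induction. ∎

*Proof of Lemma 3.8.* (1) Take the union of each $C^r_H$ over all lengths $\ell$. List these languages for $r=0,\dots,m$, following each level by its projections to smaller scopes. Each entry follows within one scope from the traces of the boxes and earlier entries. Each is regular, since it arises from regular languages by finitely many intersections, projections and inverse projections. The hypothesis gives condition 2 of Definition 2.5.

(2) Let the monitor on each wire store its last $T$ letters, so that monitored values are elements of $X_w$. Let $\eta_w$ indicate that the current letter on $w$ is nonzero. Lemma 3.7 gives functions $g_i\ge0$, vanishing on $B_i$, such that

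$$\alpha_i:=\sum_{w\in P_i}\eta_w-g_i$$

satisfy (2.2). We construct $\varphi_i$ as an available storage in the sense of [23].

Fix $i$ and put $L=T+|S_i|$. If all ports of $i$ are zero for $L$ consecutive steps, the next coupled state is $0$. Indeed, the monitors are cleared. If the machine never reached $0$, it would repeat a nonzero state. Together with the zero runs of the other machines, this would give a nonzero periodic run of the network, contradicting stability.

For a coupled run $x(0),\dots,x(\ell)$, define

$$J=\frac1L\,\#\{t\le\ell:x(t)\ne0\}-\sum_{t<\ell}\alpha_i(t).$$

Every time $t\ge L$ with $x(t)\ne0$ is preceded, within $L$ steps, by a time with a nonzero port. Also $g_i$ vanishes at all times $t\ge T$. Hence $J\le1+T\max g_i$. If $x(0)=0$, the run can be prolonged backwards by zeros. Both observations then hold at all times, and $J\le0$.

Let $\varphi_i(x)$ be the supremum of $J$ over runs from $x$, allowing $\ell=0$. It is finite, vanishes at $0$, and is at least $1/L$ elsewhere. Prepending a transition $x\to x'$ to a run gives

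$$\varphi_i(x')-\varphi_i(x)+\tfrac1L\mathbf 1[x\ne0]\le\alpha_i.$$

This implies (2.1) once $\lambda$ is so close to $1$ that $(1-\lambda)\max\varphi_i\le1/L$ for every box. ∎

*Proof of Lemma 3.10.* (1) Suppose there is a certificate. We show, by induction on $\ell$ and then on $j$, that the length-$\ell$ prefix of every word charged by $\mu_{H_j}$ lies in $R_j$. Such a word extends to a word charged by $\mu_{K_j}$, all of whose restrictions are charged. Condition 1 of Definition 2.5 therefore gives the induction step. Condition 2 then contradicts the hypothesis.

(2) We first check that for functions $f_H$ of scopes, the number $\sum_H\mathbb E_{\mu_H}f_H$ depends only on $f=\sum_Hf_H$. Put

$$\Delta_Kf(x)=\sum_{J\subseteq K}(-1)^{|K\setminus J|}f(x|_J,0),$$

where coordinates outside $J$ are set to $0$. Then $\Delta_Kf_H=0$ unless $K\subseteq H$, and $f_H=\sum_{K\subseteq H}\Delta_Kf_H$. By compatibility, the number equals $\sum_{|K|\le k}\mathbb E_{\mu_K}\Delta_Kf$.

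Suppose there is a certificate, and start all monitors at $0$. The monitored value of a wire at time $t$ is then a function of the word on that wire. By the preceding paragraph, (2.2) gives $\sum_i\mathbb E_{\mu_{P_i}}\alpha_i(t)\le0$. Choose a run for each charged trace, and put $\Phi(t)=\sum_i\mathbb E_{\mu_{P_i}}\varphi_i(x_i(t))$. By (2.1), $\Phi(t+1)\le\lambda\Phi(t)$. But some machine is never in state $0$, so $\Phi$ is bounded away from zero, a contradiction. ∎

*Proof of Theorem 3.1 and Corollary 3.4.* Suppose $\operatorname{wd}(D)\le k$. Each $P_i$ is a clique of $G(D)$, so it lies in a bag. By Lemma 3.6, there is an $m$ depending only on $D$ such that a tuple on a subset of $P_i$ surviving $m$ rounds extends to a tuple on $W$ satisfying every $B_j$. If the network is safe, this gives the hypothesis of Lemma 3.8(1). If it is stable, every run has reached $0$ by time $T=\prod_i|S_i|$, which gives the hypothesis of Lemma 3.8(2).

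Suppose $\operatorname{wd}(D)>k$. By Theorem 3.3, deciding any of the stated existence problems would contradict Theorem 3.2.

Existence of a certificate below a given size is decidable. For safety there are finitely many candidates, each checked by inclusions of regular languages. For stability there are finitely many choices of monitors, and for each the remaining conditions form a first-order sentence over the real field. A computable size bound would therefore decide existence. Applying this argument to the networks $\mathsf L(\Theta)$ over the four-ring gives the corollary. ∎

## Appendix C. Proofs of Section 4

**Construction C.1.** The value on a wire $w$ is $y_w=(r_w,z_w)$, where $z_w=(c_w,z_w^0,z_w^1)$. It consists of an amplitude $r_w\in[-2,2]$, a clock $c_w\in\mathbb C$ with $|c_w|\le2$, and two registers $z_w^0,z_w^1\in\mathbb R^{L_w}$ of norm at most $8$. We identify live letters with basis vectors, and take register indices modulo $2$. The state of a box is the tuple of its outputs.

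The *track* $\Gamma_i$ consists of the tuples $z_{P_i}$ satisfying three conditions.

- All clocks equal the same unit complex number $e^{\mathrm i\theta}$.
- If $|\theta-j\pi|<2\pi/3$ for an integer $j$, the registers numbered $j$ hold a coherent tuple of live letters.
- If $a\in P_i$ and this inequality holds for both $j$ and $j+1$, then $p(z_a^j)\uparrow p(z_a^{j+1})$.

Put $\delta=1/(16|W|)$ and $K=64|W|/\delta$. Let $\chi(r)=\min(1,(2r-1)_+)$, and define

$$h_i=\big(1-\operatorname{dist}(z_{P_i},\Gamma_i)/\delta\big)_+\prod_{w\in P_i}\chi(r_w).$$

For $w\in\mathrm{Out}_i$, the dynamics are

$$\dot r_w=K(-r_w+h_id^r_w),\qquad \dot c_w=(8\mathrm i-1)c_w+\chi(r_w)d^c_w,\qquad \dot z_w^j=-z_w^j+\chi(r_w)d^j_w,$$

with disturbances $|d^r_w|,|d^c_w|\le2$ and $|d^j_w|\le8$. These vector fields are Lipschitz and semialgebraic, and preserve the state spaces. Moreover $|\dot z_w|\le32$.

Call a wire *alive* if $r_w>1/2$, and *dead* otherwise. A dead output stays dead and obeys a stable linear equation.

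**Lemma C.2.** *Consider a trajectory of box $i$ whose inputs also satisfy $|\dot z_w|\le32$ and stay dead once dead. If an output is alive at time $t+1$, then at time $t$ all ports are alive and $z_{P_i}$ is within $2\delta$ of $\Gamma_i$.*

*Proof.* Otherwise $h_i=0$ on an interval of length $\delta/(32|W|)=2/K<1$ starting at $t$. At its end, every output has $|r_w|\le2e^{-2}<1/2$. ∎

**Decoding.** While a wire stays within $2\delta$ of a track, its phase $\theta_w$ increases at rate at least $4$. This phase is within $4\delta$ of the phase of a nearest track point. Lift $\theta_w$ continuously to $\mathbb R$. While $|\theta_w-j\pi|\le\pi/2$, register $j$ is within $2\delta$ of a basis vector, which is constant by continuity. Call this letter $x_w(j)$. At the time when $\theta_a=j\pi+\pi/2$, the third condition on the track gives $p(x_a(j))\uparrow p(x_a(j+1))$.

Suppose the two ends of an edge of $G_0$ stay near a common track. Their phases differ by at most $8\delta$ modulo $2\pi$. For lifts that are this close, the decoded letters agree, as one sees at a time when one phase equals $j\pi$. In a lap, choose the lifts successively along a spanning tree of $G_0-e$, and then across the final pair. Since $16\delta|W|<\pi$, the lifts are close on every pair. Thus (A.1) holds for the decoded words.

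*Proof of Theorem 4.2(1).* Suppose all wires are alive at time $2$. By Lemma C.2, every box is near its track during $[0,1]$. At some time in this interval $\theta_a=j\pi$. All phases on $V_0$ are then within $8\delta|W|=1/2$ of $j\pi$, modulo $2\pi$. The registers numbered $j$ give a coherent tuple on $V_0$, contradicting Lemma A.2.

So some wire is dead at time $2$. By Lemma C.2 and strong connectivity, all wires are dead by time $n+2$, and from then on decay exponentially. Near the origin they are dead from the start. As the state space is bounded, uniform exponential stability follows. ∎

*Proof of Theorem 4.2(3).* Turn each word of Lemma A.3 into a signal. Set $r=1$ and $c=e^{8\mathrm it}$, hold the $j$-th letter in register $j$ while $|8t-j\pi|\le2\pi/3$, and interpolate linearly in between. On $P_i$ these signals lie on the track. They solve the equations with disturbances satisfying $|d^r|=|d^c|=1$ and $|d^j|\le1+12\sqrt2/\pi<7$. The remaining margin in the disturbances cancels any perturbation of norm at most $1$.

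Given a certificate, the proof of Lemma 3.10(2) now yields $\dot\Phi\le-\lambda\Phi$ almost everywhere. But each $\varphi_i$ has a positive minimum on the compact set where its amplitudes equal $1$, a contradiction. ∎

For part 2 we use banks of stable filters, as in the approximation of fading memory operators [3]. Put $\iota(y)=(y,|y|^2)$ and let $R$ bound $|\iota|$. The *monitor of order $m$* on $w$ is

$$\dot\xi_{w,l}=-l\,\xi_{w,l}+\iota(y_w),\qquad|\xi_{w,l}|\le R,\qquad l=1,\dots,m.$$

Let $\rho(\xi_w)$ be the $r$-component of $\xi_{w,1}$. Let $B_i^m$ be the closure of the set of monitor states on $P_i$ that occur at times $t\ge m$, over all trajectories of the coupled box starting at time $0$. We apply Definition 3.5 to these relations.

**Lemma C.3.** *Suppose $\Theta$ does not tile the plane. For all large $m$, every monitor state $\xi_w$ of order $m$ that survives $m$ rounds has $\rho(\xi_w)<1/8$.*

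*Proof.* Pad monitor states with zeros, so that they lie in a compact countable product of balls. Let $B_i^\infty$ consist of the subsequential limits of sequences chosen from $B_i^m$ as $m\to\infty$. By compactness and induction on $j$, a limit of tuples surviving $j$ rounds for $B^m$ survives $j$ rounds for $B^\infty$. If the lemma fails, some $\xi_w$ with $\rho(\xi_w)\ge1/8$ therefore survives every number of rounds for $B^\infty$.

We identify the elements of $B_i^\infty$. Shift approximating trajectories to end at time $0$, and pass to a subsequence. The outputs converge locally uniformly on $(-\infty,0]$. The disturbances converge weak\*, and so does each $\iota(y_w)$, with limit $\hat\iota_w$, say. The initial monitor states are forgotten in the limit, so

$$\xi_{w,l}=\int_{-\infty}^0e^{lt}\,\hat\iota_w(t)\,dt\qquad(l\ge1).$$

These moments determine $\hat\iota_w$, by the substitution $s=e^t$ and the Weierstrass theorem. For an output, $\hat\iota_w=\iota(y_w)$, where $y_w$ is the uniform limit.

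If the tuple survives one round, each of its values is also an output value of its source. Then $\hat\iota_w$ has this form on every port. Weak convergence of $y_w$ together with that of $|y_w|^2$ gives convergence in $L^2_{\mathrm{loc}}$. The dynamics are affine in the disturbances, which range over a convex set. Hence the limit is a trajectory of the box. If the tuple survives two rounds, its inputs are outputs of such trajectories, and Lemma C.2 applies.

Call a signal *ancient* if it is alive at all sufficiently early times. An output that is not ancient is dead throughout $(-\infty,0]$. Its amplitude is then a bounded solution of $\dot r=-Kr$, so it vanishes. Thus our $\xi_w$ encodes an ancient signal.

By Lemma C.2, an ancient output forces ancient inputs. The moves used for (A.2) then show that, in a tuple surviving enough rounds, either all signals are ancient or none is. We may therefore move to $a$ and perform any finite number of laps with all signals ancient. Each pair extends to a trajectory of a box with ancient outputs, so all pairs stay near their tracks on a common half-line. Decoding gives arbitrarily many adjacent half-infinite columns of tiles, a contradiction. ∎

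*Proof of Theorem 4.2(2).* Choose $m$ as in Lemma C.3, and so large that $(1-e^{-m})/2-Re^{-m}\ge1/4$. Put $\eta_w=(8\rho(\xi_w)-1)_+$. By Lemma 3.7 there are Lipschitz functions $g_i\ge0$, vanishing near $B_i^m$, with $\sum_w\eta_w\le_k\sum_ig_i$. On the coupled states $x=(y_{\mathrm{Out}_i},\xi_{P_i})$, define

$$\Lambda_i=\Big(g_i+\sum_{w\in\mathrm{Out}_i}\big(\chi(r_w)-\eta_w\big)\Big)_+ .$$

Along every trajectory, $\Lambda_i=0$ at times $t\ge m$. Indeed, $g_i=0$ there, and an output that is still alive has been alive since time $0$, so that $\eta_w\ge1$.

Along trajectories starting near $0$, we have $\Lambda_i=0$ at all times. Their outputs are dead. A trajectory from $0$ can be preceded by a wait at $0$, so its monitor states always lie in $B_i^m$. By Grönwall's inequality, trajectories from nearby states remain uniformly close to these during $[0,m]$.

Let $\psi_i^0(x)$ be the supremum of $\int_0^m\Lambda_i\,dt=\int_0^\infty\Lambda_i\,dt$ over trajectories from $x$. This function is nonnegative and vanishes near $0$. The first expression shows that it is Lipschitz. The second gives

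$$\psi_i^0(x(t))+\int_0^t\Lambda_i\le\psi_i^0(x(0)).$$

Thus $\mathrm d\psi_i^0\le-\Lambda_i$ at interior points of differentiability, for all inputs and disturbances.

We smooth it as in [15]. The state space is convex with $0$ in its interior, so we may precompose with $x\mapsto(1-\varepsilon)x$ and mollify at a smaller scale. The result $\psi_i$ is smooth and nonnegative, and satisfies $\mathrm d\psi_i\le-\Lambda_i+O(\varepsilon)$. Both $\psi_i$ and $\Lambda_i$ vanish on a neighbourhood of $0$ independent of small $\varepsilon$. For any prescribed $\varepsilon'>0$ we can therefore arrange

$$\mathrm d\psi_i\le-\Lambda_i+\varepsilon'|x|^2.\tag{C.1}$$

It remains to add a quadratic term. There are constants $C,C'>0$, common to all boxes, with

$$\mathrm d|\xi_{P_i}|^2\le-|\xi_{P_i}|^2+C|y_{P_i}|^2,\qquad \mathrm d|y_w|^2\le-2|y_w|^2+C'\chi(r_w)\quad(w\in\mathrm{Out}_i).$$

Put $M=(n+1)CC'$ and

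$$Q_i=(n+1)C|y_{\mathrm{Out}_i}|^2+|\xi_{P_i}|^2,\qquad\beta_i=C\big(|y_{\mathrm{In}_i}|^2-n|y_{\mathrm{Out}_i}|^2\big).$$

Then $\sum_i\beta_i\le_k0$, since each wire has fewer than $n$ targets, and

$$\mathrm dQ_i\le-Q_i+\beta_i+M\sum_{w\in\mathrm{Out}_i}\chi(r_w).$$

Finally, set

$$\varphi_i=Q_i+M\psi_i,\qquad\alpha_i=\beta_i+M\Big(\sum_{w\in\mathrm{Out}_i}\eta_w-g_i\Big).$$

We have $\sum_i\alpha_i\le_k0$, and for small $\varepsilon'$ inequality (C.1) gives $\mathrm d\varphi_i\le-Q_i/2+\alpha_i$. The function $\varphi_i$ is smooth, nonnegative, and vanishes exactly at $0$. Since $\psi_i$ is bounded and vanishes near $0$, some $\lambda>0$ satisfies $\lambda\varphi_i\le Q_i/2$ for all $i$. This is the required certificate. The last assertion of Theorem 4.2 follows from Theorem 3.2. ∎
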